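\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}

\title{A canonical self-conjugate representation of monotone operators
and the topology of pseudo-hyperbolic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximal monotone operator may have many self-conjugate convex
representations. To a nondegenerate monotone operator on a reflexive
space we attach an order-preserving transformation which commutes with
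conjugation and has exactly one fixed point. This yields a
self-conjugate representation and a maximal monotone extension which
inherit all symmetries of the operator, with no compactness assumption
on the symmetry group. In finite dimension the construction extends to
every maximal monotone operator.

The method works in any signature. We deduce that a subgroup of
$O(p,q+1)$ preserves a properly convex open subset of the
pseudo-hyperbolic space $\HH^{p,q}$ if and only if it preserves a
complete maximal spacelike submanifold of dimension $p$. Every
torsion-free $\HH^{p,q}$-convex cocompact group is the fundamental group
of a compact aspherical $p$-manifold, possibly with boundary. For $p=3$
these groups are virtually Kleinian.
\\[1em]
2020 Mathematics Subject Classification: 47H05, 52A20, 22E40, 53C50
\\[1em]
{\sc keywords:} maximal monotone operators, conjugation, self-dual
cones, convex cocompact groups
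\end{abstract}

\section{Introduction}

Throughout, $X$ is a real reflexive Banach space, $Z:=X\times X^*$, and
operators from $X$ to $X^*$ are regarded as subsets of $Z$. For
$z=(x,x^*)$ and $w=(y,y^*)$ put
\[
 \pi(z):=\la x,x^*\ra,\qquad \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra .
\]
A set $M\subseteq Z$ is \emph{monotone} if $\pi(z-w)\geq0$ for all
$z,w\in M$, and \emph{maximal monotone} if, in addition, no larger set is
monotone.

Fitzpatrick~\cite{fitz} showed that a maximal monotone $T$ is described
by the family $\ch(T)$ of lower semicontinuous convex functions
$h\geq\pi$ which equal $\pi$ on $T$. The conjugation
\[
 \J h(z):=\sup_{w\in Z}\ \Phi(z,w)-h(w)
\]
maps this family into itself~\cite{bs02}. Svaiter~\cite{svaiter} proved
by Zorn's lemma, without assuming reflexivity, that $\J$ has a fixed
point in $\ch(T)$; see also~\cite{penot}. Conversely, by a theorem of
Burachik and Svaiter~\cite{bs03},
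\begin{equation}\label{eq:bs}
 \J h=h\quad\Longrightarrow\quad h\geq\pi\ \text{ and }\
 \{h=\pi\}\text{ is maximal monotone.}
\end{equation}

Svaiter pointed out that the fixed point would be a canonical
representation of $T$ if it were unique. Uniqueness fails already for the
identity of $\R$~\cite{bwy}. (Operators with a single representation are
studied in~\cite{ad}.) One can still ask for a rule which selects a fixed
point using nothing but the operator and $\pi$.

To make this precise, call $g(z)=Az+a$ a \emph{similarity} if $A$ is a
linear isomorphism and $\pi\circ A=\lambda\pi$ for some $\lambda>0$.
Translations, linear changes of variable, positive scalings, addition of
a skew operator, inversion and partial inversion are examples. We want a
fixed point $h_M$ of $\J$, equal to $\pi$ on the monotone set $M$, such
that
\begin{equation}\label{eq:cov}
 (h_{gM}-\pi)\circ g=\lambda\,(h_M-\pi)\qquad
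 \text{for every similarity }g .
\end{equation}
By \eqref{eq:bs}, any group of similarities preserving $M$ will then
preserve a maximal monotone extension of $M$. The usual Zorn argument
does not give this, because a point which can be added to $M$ need not be
monotonically related to its own images.

The known formulas use more structure than $\pi$. That of Penot and
Z\u{a}linescu~\cite{pz} singles out the subspace $\{0\}\times X^*$. That
of Bauschke and Wang~\cite{bw} uses the norm, and the invariant extension
theorem of Cavagnari, Savar\'e and Sodini~\cite{css} accordingly concerns
groups of isometries. Neither formula suits an unbounded irreducible
group.

Our aim is to construct a rule satisfying \eqref{eq:cov}
(Theorem~\ref{th:main}). Some hypothesis on $M$ is necessary. Let
$\delta_M$ be the indicator function of $M$ and
\[
 \sigma_M:=\operatorname{cl\,conv}(\pi+\delta_M).
\]
Our rule is defined whenever the domain of $\sigma_M$ affinely spans $Z$.
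In finite dimension it is defined on a larger class, which contains all
maximal monotone operators.

We replace convex functions by the cones over their epigraphs, so that
$\J$ becomes duality with respect to an indefinite symmetric form. We
then introduce an order-\emph{preserving} transformation of cones which
commutes with duality and has only one fixed point. That fixed point must
be self-dual. The idea is akin to the description of the geometric mean
of positive matrices by an infinite ladder network, due to Anderson,
Morley and Trapp~\cite{amt}. Self-dual completions of cones in Euclidean
space were obtained, by Zorn's lemma, in~\cite{bf}, and monotonicity with
respect to a general symmetric form is studied in~\cite{simons}.

The signature of the form plays no role, and in Section~3 we apply the
construction to groups acting on the pseudo-hyperbolic space $\HH^{p,q}$.
Danciger, Gu\'eritaud and Kassel~\cite{dgk1,dgk2} extended to this space
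the notion of convex cocompact group from the real hyperbolic space
$\HH^p$. The limit set of such a group is the graph of a $1$-Lipschitz
map from a subset of $S^{p-1}$ to $S^q$. When that subset is the whole
sphere, the group preserves a complete maximal spacelike
$p$-manifold~\cite{bos,ctt,sst}, a fact which is central in~\cite{bk}.
In general the map extends to $S^{p-1}$, and for $q=1$ there are a
largest and a smallest extension. For $q\geq2$ no invariant extension was
available in general, as far as we know.

We obtain one, for every group preserving a properly convex open subset
of $\HH^{p,q}$. It follows that every discrete group of this kind acts
properly on $\R^p$, whatever the value of $q$ (Theorem~\ref{th:equiv}).
A convex cocompact group acts on the closed $p$-ball with the same
dynamics as a convex cocompact group of isometries of $\HH^p$
(Theorem~\ref{th:ball}). For $p=3$ this determines the possible groups up
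to finite index (Corollary~\ref{co:three}).

\section{Proof of the Main Theorem}

Let $V$ be a reflexive Banach space with a bounded symmetric bilinear
form $b$ such that $v\mapsto b(v,\cdot)$ is an isomorphism of $V$ onto
$V^*$. A vector $v$ is \emph{null} if $b(v,v)=0$. A \emph{linear
similarity} between two such spaces is an isomorphism which multiplies
the form by a positive constant. By a \emph{cone} we always mean a
nonempty closed convex cone. For $S\subseteq V$ define
\[
 S^+:=\{v\in V\mid b(v,s)\geq0\ \ \forall s\in S\},\qquad
 S^\perp:=S^+\cap(-S^+).
\]
For cones, the bipolar theorem gives $C^{++}=C$ and
$(C_1\cap C_2)^+=\operatorname{cl}(C_1^++C_2^+)$. A cone $K$ is
\emph{subdual} if $K\subseteq K^+$, \emph{self-dual} if $K=K^+$, and
\emph{generating} if $K-K=V$.

Fix a subdual generating cone $K$. We begin with two classical facts on
ordered spaces.

\begin{proposition}\label{pr:normal}
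There is a constant $\kappa$ such that $\|u\|\leq\kappa\|u+v\|$ for all
$u,v\in K^+$. If $u_j\in K^+$ and $u_j-u_{j+1}\in K^+$ for all $j\geq0$,
then $(u_j)$ converges in norm.
\end{proposition}
\begin{proof}
By the Krein--\v{S}mulian theorem on closed generating cones, there is a
constant $c$ such that every $w\in V$ is $k-k'$ with $k,k'\in K$ and
$\|k\|\leq c\|w\|$. Then
\[
 b(u,w)\leq b(u,k)\leq b(u+v,k)\leq c\,\|b\|\,\|u+v\|\,\|w\| ,
\]
which gives the first claim.

In particular $(u_j)$ is bounded. Let $u_\infty$ be a weak cluster point.
Then $u_j-u_\infty\in K^+$ for all $j$. Given $\ve>0$, Mazur's lemma
provides a convex combination $v$ of some $u_0,\dots,u_m$ with
$\|v-u_\infty\|\leq\ve$. For $j\geq m$ we have $v-u_j\in K^+$, and so
$\|u_j-u_\infty\|\leq\kappa\ve$.
\end{proof}

Define
\[
 P:=\{(u,u')\in V\times V\mid u+u'\in K,\ u-u'\in K^+\},
\]
and, for any cone $C\subseteq V$,
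\[
 \RR(C):=\{u\in V\mid (u,u')\in P\text{ for some }u'\in C\}.
\]
If $(u,u')\in P$, then $2u=(u+u')+(u-u')$ is a sum of two elements of
$K^+$. Hence
\begin{equation}\label{eq:bound}
 (u,u')\in P\quad\Longrightarrow\quad
 u\in K^+,\quad \|u'\|\leq(2\kappa+1)\|u\| .
\end{equation}
The transformation $\RR$ preserves inclusions. It also commutes with
duality.

\begin{proposition}\label{pr:comm}
If $C$ is a cone, then $\RR(C)$ is a cone and $\RR(C)^+=\RR(C^+)$.
\end{proposition}
\begin{proof}
The set $\RR(C)$ is convex and stable under nonnegative scalars. It is
closed by \eqref{eq:bound} and reflexivity, since $P$ and $C$ are weakly
closed.

Give $V\times V$ the form $\beta((u,u'),(v,v')):=b(u,v)-b(u',v')$. The
identity
\[
 2\beta((u,u'),(v,v'))=b(u+u',v-v')+b(u-u',v+v')
\]
and $K^{++}=K$ show that $P$ is self-dual for $\beta$. In particular
\begin{equation}\label{eq:step}
 b(u,v)\geq b(u',v')\qquad\text{for }(u,u'),(v,v')\in P ,
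\end{equation}
and therefore $\RR(C^+)\subseteq\RR(C)^+$.

Conversely, let $v\in\RR(C)^+$. Then $(v,0)$ lies in the $\beta$-dual of
$P\cap(V\times C)$, which is the closure of $P+(\{0\}\times(-C^+))$. So
there are $(v_n,v_n')\in P$ and $c_n\in C^+$ with $v_n\to v$ and
$v_n'-c_n\to0$. By \eqref{eq:bound}, a subsequence of $(v_n')$ converges
weakly to some $v'$. Then $v'\in C^+$ and $(v,v')\in P$, that is,
$v\in\RR(C^+)$.
\end{proof}

Call a sequence $(u_j)_{j\geq0}$ a \emph{chain} if
\[
 u_j+u_{j+1}\in K,\qquad u_j-u_{j+1}\in K^+\qquad\text{for all }j\geq 0,
\]
and let $K^\natural$ be the set of first terms of chains.

\begin{proposition}\label{pr:chain}
The set $K^\natural$ is a subdual cone containing $K$, and it is the
largest cone fixed by $\RR$.
\end{proposition}
\begin{proof}
Nonnegative combinations of chains are chains. Consider a sequence of
chains whose first terms converge. By \eqref{eq:bound} and a diagonal
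argument, a subsequence converges weakly term by term, and the limit is a
chain. So $K^\natural$ is a cone. Constant chains show that
$K\subseteq K^\natural$.

The equality $\RR(K^\natural)=K^\natural$ is immediate from the
definition. If $\RR(C)=C$, then every element of $C$ can be continued to
a chain inside $C$, so $C\subseteq K^\natural$.

Let $(u_j)$ and $(v_j)$ be chains. By \eqref{eq:bound} and
Proposition~\ref{pr:normal}, they converge in norm to some $u_\infty$ and
$v_\infty$. We have $2u_\infty=\lim(u_j+u_{j+1})\in K$, and likewise
$v_\infty\in K$. By \eqref{eq:step},
\[
 b(u_0,v_0)\geq\lim_j b(u_j,v_j)=b(u_\infty,v_\infty)\geq0 . \qedhere
\]
\end{proof}

\begin{theorem}\label{th:cone}
Let $K$ be a subdual generating cone. Then $K^\natural$ is the only cone
fixed by $\RR$. It is self-dual, it contains $K$, and
$(gK)^\natural=g(K^\natural)$ for every linear similarity $g$.
\end{theorem}
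\begin{proof}
Let $\RR(C)=C$. By Proposition~\ref{pr:comm}, $C^+$ is also fixed by
$\RR$. So both $C$ and $C^+$ are contained in $K^\natural$, and
\[
 C\subseteq K^\natural\subseteq(K^\natural)^+\subseteq C^{++}=C .
\]
Since $K^\natural$ is a fixed point, this proves uniqueness and
self-duality. Finally, $g$ maps the chains of $K$ onto those of $gK$.
\end{proof}

In finite dimension we can weaken the hypothesis. Call a subdual cone $K$
\emph{regular} if it is not a linear subspace and contains every null
vector of $K^\perp$.

\begin{proposition}\label{pr:regular}
On finite-dimensional spaces, the rule $K\mapsto K^\natural$ extends to
regular cones in such a way that $K^\natural$ is self-dual, contains $K$,
and $(gK)^\natural=g(K^\natural)$ for every linear similarity $g$. If
$K^\perp$ has no nonzero null vector, then $K^\natural$ has nonempty
interior.
\end{proposition}
\begin{proof}
Suppose first that $K^\perp$ has no nonzero null vector. Put $W:=K-K$.
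Then $V=W\oplus K^\perp$, the form is nondegenerate on $W$, and
$|b(y,y)|\geq c\|y\|^2$ on $K^\perp$ for some $c>0$. Define
\[
 N:=\{x+y\mid x\in K,\ y\in K^\perp,\ |b(y,y)|\leq b(x,x)\},\qquad
 K_1:=N^+\cap N^{++}.
\]
This is the conic form of the operation $\max(h,\J h)$ of~\cite{svaiter}.
The cone $K_1$ is subdual and contains $K$, and $K_1=K$ if $K$ is
generating.

Let $k$ be in the relative interior of $K$. For $x\in K\setminus\{0\}$
the functional $b(\cdot,x)$ is nonzero on $W$ and nonnegative on $K$, so
it is positive at $k$. By compactness, $b(k,x)\geq\delta\|x\|$ on $K$ for
some $\delta>0$. As $K\neq\{0\}$, we get $k\neq0$ and $b(k,k)>0$, so
$k\in\inte N$. On $N$, the norm $\|y\|$ is bounded by a multiple of
$\|x\|$. Thus $b(k,x+y)\geq\delta'\|x+y\|$ on $N$ for some $\delta'>0$,
and $k\in\inte N^+$. So $K_1$ has nonempty interior, and we set
$K^\natural:=K_1^\natural$.

In general let $L:=K\cap(-K)$. Subduality gives $L\subseteq K^\perp$, so
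$b$ vanishes on $L\times L$. By regularity, $L$ is exactly the set of
null vectors of $K^\perp$. The form induced on $L^\perp/L$ is
nondegenerate. In this space $K/L$ is a nonzero subdual cone, whose
orthogonal $K^\perp/L$ has no nonzero null vector. Let $K^\natural$ be
the preimage of $(K/L)^\natural$ in $L^\perp$. It contains $L$, so its
dual lies in $L^\perp$ and can be computed in the quotient. Hence it is
self-dual. Every step commutes with linear similarities.
\end{proof}

We now return to monotone operators. On $V:=Z\times\R\times\R$ take
\[
 b((z,s,r),(w,s',r')):=sr'+s'r-\Phi(z,w),
\]
and put $e:=(0,0,1)$ and $\hat z:=(z,1,\pi(z))$. Then
\[
 b(\hat z,\hat w)=\pi(z-w),\qquad b(\hat z,e)=1,\qquad b(e,e)=0 .
\]
So, if $M$ is monotone, the smallest cone $K_M$ containing $e$ and all
$\hat z$ with $z\in M$ is subdual.

\begin{theorem}\label{th:main}
Let $M\subseteq Z$ be nonempty and monotone. Assume one of the following:
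\begin{enumerate}
\item[\rm(i)] the affine hull of the domain of $\sigma_M$ is $Z$;
\item[\rm(ii)] $\dim X<\infty$, and $M+w\subseteq M$ whenever $\pi(w)=0$
and $\Phi(\cdot,w)$ is constant on $M$.
\end{enumerate}
Then
\[
 h_M(z):=\inf\{r\mid (z,1,r)\in K_M^\natural\}
\]
is a fixed point of $\J$ and satisfies \eqref{eq:cov}. The set
$T_M:=\{h_M=\pi\}$ is a maximal monotone extension of $M$,
$h_M\in\ch(T_M)$, and every similarity which preserves $M$ preserves
$T_M$. When $\dim X<\infty$, every maximal monotone operator satisfies
{\rm(ii)}.
\end{theorem}
\begin{proof}
The cone $K_M$ contains $e$ and every $(z,1,r)$ with $r\geq\sigma_M(z)$.
So (i) implies that it is generating.

Assume (ii). A null vector of $K_M^\perp$ has the form $v=(w,0,r)$, where
$\pi(w)=0$ and $\Phi(\cdot,w)=r$ on $M$. For $z\in M$ and $t>0$ we have
$z+tw\in M$ and $\widehat{z+tw}=\hat z+tv$. Dividing by $t$ and letting
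$t\to\infty$ gives $v\in K_M$. Also $-\hat z\notin K_M$. So $K_M$ is
regular.

In both cases $C:=K_M^\natural$ is a self-dual cone containing $K_M$.
Write $h=h_M$. Since $e\in C$, we have $s\geq0$ for all $(z,s,r)\in C$,
and
\[
 (z,1,r)\in C\iff r\geq h(z).
\]
Adding small multiples of some $\hat z$, $z\in M$, shows that the points
with $s>0$ are dense in $C$. Hence $(w,1,r')\in C^+$ if and only if
$r+r'\geq\Phi(z,w)$ whenever $r\geq h(z)$, that is, if and only if
$r'\geq\J h(w)$. Thus $\J h=h$. As $h\leq\pi$ on $M$, it follows from
\eqref{eq:bs} that $T_M$ is a maximal monotone extension of $M$ and that
$h\in\ch(T_M)$.

Let $g(z)=Az+a$ be a similarity with factor $\lambda$. It preserves each
of the conditions (i) and (ii). Define
\[
 \hat g(z,s,r):=\bigl(Az+sa,\ s,\ \lambda r+\Phi(Az,a)+s\pi(a)\bigr).
\]
Expanding gives $b(\hat gv,\hat gv)=\lambda b(v,v)$, as well as
$\hat g\hat z=\widehat{g(z)}$ and $\hat ge=\lambda e$. Therefore
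$K_{gM}=\hat gK_M$ and $K_{gM}^\natural=\hat gC$. Since
$h(z)-\pi(z)=\inf\{t\mid\hat z+te\in C\}$, we obtain \eqref{eq:cov}, and
with it $T_{gM}=gT_M$.

Finally, let $M$ be maximal monotone and let $w$ be as in (ii). For
$z,z'\in M$ we have $\pi(z+w-z')=\pi(z-z')\geq0$, so $z+w\in M$.
\end{proof}

The hypothesis cannot simply be dropped. Let $X=\R$ and $M=\{0\}$. The
maps $(x,x^*)\mapsto(x^*,x)$ and $(x,x^*)\mapsto(tx,x^*/t)$ are
similarities preserving $M$, and no nonzero point has a monotone orbit
under the group they generate.

As an example, let $\dim X<\infty$ and let $M$ be the graph of a strictly
monotone linear map. Then $Z=M\oplus M'$, where $M'$ is the
$\Phi$-orthogonal of $M$. The set $N$ in Proposition~\ref{pr:regular} is
already a self-dual cone, and
\[
 h_M(z+w)=\pi(z)-\pi(w),\qquad z\in M,\ w\in M'.
\]
If $M$ is the gradient of a quadratic form $f$, this is the
Fenchel--Young function $f(x)+f^*(x^*)$. We do not claim that the two
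functions agree for other convex $f$.

\section{Application}

Fix $p\geq2$ and $q\geq1$. From now on $V=\R^p\times\R^{q+1}$ and
\[
 b((x,y),(x',y')):=y\cdot y'-x\cdot x'.
\]
For $X=\R^n$, the space used in Theorem~\ref{th:main} is the case
$p=q+1=n+1$. The group of $b$ is $O(p,q+1)$, and
\[
 \HH^{p,q}:=\{v\in V\mid b(v,v)=1\},
\]
with the metric $-b$, is pseudo-Riemannian of signature $(p,q)$.

Call a cone $D$ \emph{admissible} if it is pointed, has nonempty
interior, and $b(v,v)\geq0$ for all $v\in D$. The sets
$\HH^{p,q}\cap\inte D$ are the (nonempty) \emph{properly convex open}
subsets of $\HH^{p,q}$. Many authors work in $\HH^{p,q}/\{\pm1\}$ with the
group $PO(p,q+1)$. Nothing is lost here, since a projective group
preserving a properly convex set lifts isomorphically to a linear group
preserving a cone over that set.

We write $\PP(C)$ for the compact space of rays of a cone $C$. Recall
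that in a pointed cone the norms of $u$ and $v$ are bounded by a constant
times $\|u+v\|$. A self-dual cone is pointed if and only if it has
nonempty interior.

\begin{proposition}\label{pr:D}
Let $D$ be admissible and $K:=D\cap D^+$. Then $K$ is subdual, has
nonempty interior, and contains the null vectors of $D$. The cone
$C_D:=K^\natural$ is pointed, self-dual, and invariant under every
element of $O(p,q+1)$ which preserves $D$. Moreover
\begin{equation}\label{eq:int}
 K\cap\inte K^+\subseteq\inte C_D .
\end{equation}
\end{proposition}
\begin{proof}
We have $K\subseteq D^+\subseteq K^+$. If $\xi\in D$ is null and
$v\in D$, then $b(\xi+tv,\xi+tv)\geq0$ for all $t>0$, which forces
$b(\xi,v)\geq0$. So $\xi\in K$.

Both $D$ and $D^+$ have interior points. If their interiors were
disjoint, there would be $v\neq0$ with $b(v,\cdot)\geq0$ on $D^+$ and
$b(v,\cdot)\leq0$ on $D$. Then $v\in D$ and $b(v,v)\leq0$. So $v$ is
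null, whence $v\in D^+$ and $b(v,\cdot)$ vanishes on $D$. This is
impossible. Thus $K$ has interior points and Theorem~\ref{th:cone}
applies.

Let $k\in K\cap\inte K^+$ and $k_0\in\inte K$. For small $\ve>0$, the
sequence
\[
 u_0=k-\ve k_0,\qquad u_1=u_2=\dots=\tfrac12k+\ve k_0
\]
is a chain. Hence $k=u_0+\ve k_0\in C_D+\inte K\subseteq\inte C_D$.
\end{proof}

The first part of the next result is the counterpart of \eqref{eq:bs} and
of Minty's parametrization.

\begin{proposition}\label{pr:ball}
Let $C\subseteq V$ be a pointed self-dual cone.
\begin{enumerate}
\item[\rm(a)] The null rays of $C$ are the rays through the graph of a
$1$-Lipschitz map $\psi:S^{p-1}\to S^q$ whose image contains no pair of
antipodal points.
\item[\rm(b)] There is a set $\Sigma\subseteq\PP(C)$, homeomorphic to the
closed $p$-ball, whose boundary sphere is the set of null rays of $C$,
and which is invariant under every element of $O(p,q+1)$ preserving $C$.
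\end{enumerate}
\end{proposition}
\begin{proof}
Put $\Theta(x,y):=(-x,y)$. The Euclidean dual of $C$ is $\Theta C$. By
Moreau's decomposition, for each $x\in\R^p$ there is a unique pair
$c,c'\in C$ with
\[
 (2x,0)=c-\Theta c',\qquad b(c,c')=0 .
\]
Applying $-\Theta$ exchanges $c$ and $c'$, so $c=c'$. This says that $C$
contains exactly one null vector of the form $(x,\psi(x))$. Nullity gives
$|\psi(x)|=|x|$, and subduality gives
\[
 \psi(x)\cdot\psi(x')\geq x\cdot x' .
\]
So $\psi$ is $1$-Lipschitz between the unit spheres. If $x,x'$ are unit
vectors and $\psi(x')=-\psi(x)$, then $x'=-x$ and $C$ contains a line.
This proves (a).

Give $V\times\R$ the form $b(v,v')-tt'$, which is the form above with
$p+1$ in place of $p$. The orthogonal of the subdual cone $C\times\{0\}$
has no nonzero null vector. By Proposition~\ref{pr:regular},
$\widetilde C:=(C\times\{0\})^\natural$ is pointed and self-dual, and it
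inherits the symmetries of $C$. By duality,
\[
 C\times\{0\}\subseteq\widetilde C\subseteq C\times\R .
\]
By (a), the null rays of $\widetilde C$ with $t\geq0$ form a graph over a
closed hemisphere of $S^p$. On these rays $t=\sqrt{b(v,v)}$, so the
projection $(v,t)\mapsto v$ maps them continuously and injectively into
$\PP(C)$. Let $\Sigma$ be the image. The equator $t=0$ is mapped onto the
null rays of $C$.
\end{proof}

A submanifold of $\HH^{p,q}$ is \emph{spacelike} if the induced metric is
Riemannian, \emph{complete} if it is connected and this metric is
complete, and \emph{maximal} if its mean curvature vanishes. We use two
results from Seppi, Smith and Toulisse~\cite{sst}. The second is their
main theorem.
\begin{enumerate}
\item[(S1)] A complete spacelike $p$-dimensional submanifold $Y$ is
diffeomorphic to $\R^p$, and $b(v,v')\geq1$ for all $v,v'\in Y$.
\item[(S2)] For every $\psi$ as in Proposition~\ref{pr:ball}(a), exactly
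one complete maximal spacelike $p$-dimensional submanifold has the rays
through the graph of $\psi$ as its asymptotic boundary.
\end{enumerate}

\begin{theorem}\label{th:equiv}
For any subgroup $G$ of $O(p,q+1)$ the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $G$ preserves a properly convex open subset of $\HH^{p,q}$;
\item[\rm(b)] $G$ preserves a pointed self-dual cone;
\item[\rm(c)] $G$ preserves a complete maximal spacelike submanifold of
dimension $p$;
\item[\rm(d)] $G$ preserves a complete spacelike submanifold of dimension
$p$.
\end{enumerate}
A discrete group satisfying these conditions acts properly
discontinuously, by diffeomorphisms, on $\R^p$.
\end{theorem}
\begin{proof}
Proposition~\ref{pr:D} shows that (a) implies (b). The converse holds
because a pointed self-dual cone is admissible. Assume (b). The set of
null rays of the cone is $G$-invariant, so Proposition~\ref{pr:ball}(a)
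and the existence and uniqueness in (S2) give (c). Clearly (c) implies
(d).

Let $Y$ be as in (d), and let $K$ be the smallest cone containing $Y$.
It is subdual by (S1), and it is not a subspace. For $v\in Y$, the form
$b$ is negative definite on the $p$-dimensional space $T_vY$, hence
positive definite on $(T_vY)^\perp\supseteq K^\perp$. Now
Proposition~\ref{pr:regular} gives (b).

Changing the sign of $b$ on $T_vY$ defines a Euclidean norm on $V$ which
depends continuously and equivariantly on $v\in Y$. So, for compact
$Q\subseteq Y$, the set $\{g\in G\mid gQ\cap Q\neq\emptyset\}$ is bounded.
It is finite if $G$ is discrete.
\end{proof}

Coxeter groups are examples, through their imaginary cone~\cite{dyer}.

\begin{corollary}
Let $W$ be an irreducible Coxeter group of finite rank whose matrix
$(-\cos(\pi/m_{ij}))$ is nonsingular, with $p$ positive and $q+1$
negative eigenvalues. Then $W$ acts properly discontinuously on $\R^p$.
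\end{corollary}
\begin{proof}
Take for $-b$ the form with this matrix in the basis of simple roots
$\alpha_i$. The geometric representation embeds $W$ as a discrete
subgroup of $O(p,q+1)$~\cite{hum}. Let $E$ be the cone generated by the
$\alpha_i$, and $F:=E\cap E^+$. By the Perron--Frobenius theorem, an
eigenvector for the smallest eigenvalue lies in $\inte F$.

Let $v\in F$. If $w=w's_i$ is longer than $w'$, then $w'\alpha_i\in E$
and $wv=w'v+2b(v,\alpha_i)\,w'\alpha_i$. By induction on length,
$WF\subseteq E\subseteq F^+$. So the smallest cone containing $WF$ is
subdual, generating and invariant. Apply Theorems~\ref{th:cone}
and~\ref{th:equiv}.
\end{proof}

Following~\cite{dgk1,dgk2}, an infinite discrete subgroup $\Gamma$ of
$O(p,q+1)$ is \emph{$\HH^{p,q}$-convex cocompact} if it preserves an
admissible cone $D$ such that the action on $D\cap\HH^{p,q}$ is properly
discontinuous and cocompact, and the set $\Lambda$ of null rays of $D$
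contains no nontrivial segment. Such a group is word
hyperbolic~\cite{dgk2}. The next theorem does not use (S1) or (S2).

\begin{theorem}\label{th:ball}
Let $\Gamma$, $D$ and $\Lambda$ be as above, and let $\Sigma$ be the
$\Gamma$-invariant closed $p$-ball associated with $C_D$. Then
$\Lambda\subseteq\partial\Sigma$, and:
\begin{enumerate}
\item[\rm(a)] for every sequence of distinct elements of $\Gamma$ there
are $\xi^+,\xi^-\in\Lambda$ such that a subsequence converges to $\xi^+$,
uniformly on compact subsets of $\Sigma\setminus\{\xi^-\}$;
\item[\rm(b)] $\Gamma$ acts properly discontinuously and cocompactly on
$\Sigma\setminus\Lambda$.
\end{enumerate}
If $\Gamma$ is torsion-free, it is the fundamental group of a compact
aspherical topological $p$-manifold, possibly with boundary.
\end{theorem}
\begin{proof}
Write $C=C_D$ and $K=D\cap D^+$. We also write $\xi\in\Lambda$ when $\xi$
is a nonzero null vector of $D$. The inclusion
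$\Lambda\subseteq\partial\Sigma$ follows from Propositions~\ref{pr:D}
and~\ref{pr:ball}. Since $\Lambda$ contains no segment,
\begin{equation}\label{eq:trans}
 b(\xi,\eta)>0\qquad\text{for nonproportional }\xi,\eta\in\Lambda .
\end{equation}

\emph{Step 1: limits of group elements.} Suppose that
$t_i\gamma_i\to A$, where $\gamma_i\in\Gamma$, $t_i>0$ and $t_i\to0$.
Then $b(Au,Av)=0$ for all $u,v$, and $AD\subseteq D$. As $D$ spans $V$,
\eqref{eq:trans} shows that either $A=0$ or the range of $A$ is the line
through a vector of $\Lambda$.

If the $\gamma_i$ are distinct, then $\|\gamma_i\|\to\infty$, and a
subsequence of $\gamma_i/\|\gamma_i\|$ converges to some $A\neq0$. The
adjoint of $A$ with respect to $b$ is the limit of
$\gamma_i^{-1}/\|\gamma_i\|$, so the preceding remark applies to it too.
Hence
\begin{equation}\label{eq:rank}
 Au=b(u,\xi^-)\,\xi^+\qquad\text{for some }\xi^+,\xi^-\in\Lambda ,
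\end{equation}
the sign being determined by $AD\subseteq D$.

\emph{Step 2: if $\xi,\eta\in\Lambda$ are not proportional, then
$\xi+\eta\in\inte C$.} Suppose that $b(\xi,v)=0$ for some
$v\in D\cap\HH^{p,q}$. Then $v+i\xi\in D\cap\HH^{p,q}$ for all integers
$i\geq0$. Choose $\gamma_i\in\Gamma$ such that $\gamma_i(v+i\xi)$ stays
bounded. Since $D$ is pointed, $\gamma_iv$ stays bounded. By properness
the $\gamma_i$ take finitely many values, which is impossible because
$v+i\xi$ is unbounded.

So $b(\xi,\cdot)>0$ on $D\cap\HH^{p,q}$. With \eqref{eq:trans}, this
gives $b(\xi+\eta,\cdot)>0$ on $D\setminus\{0\}$. Thus
$\xi+\eta\in K\cap\inte K^+$, and \eqref{eq:int} applies.

\emph{Step 3: if $\xi\in\Lambda$, then the orbit $\Gamma\xi$ accumulates
at $0$, and}
\begin{equation}\label{eq:face}
 \{u\in C\mid b(u,\xi)=0\}=[0,\infty)\,\xi .
\end{equation}
Fix $v\in D\cap\HH^{p,q}$ and scale $\xi$ so that $b(v,\xi)=1/2$. For
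$0<t<1$, the vector
\[
 v_t:=tv+(t^{-1}-t)\,\xi
\]
lies in $D\cap\HH^{p,q}$. Choose $\gamma_t\in\Gamma$ such that
$\gamma_tv_t$ stays bounded. As $D$ is pointed, along a sequence $t\to0$
we have
\[
 t\gamma_tv\to\eta,\qquad t^{-1}\gamma_t\xi\to\eta' .
\]
In particular $\gamma_t\xi\to0$. The limits are null vectors of $D$ with
$b(\eta,\eta')=1/2$. By Step 2, $\gamma_tv_t\to\eta+\eta'\in\inte C$. So
there is $\delta>0$ such that, for small $t$ in the sequence,
\begin{equation}\label{eq:deep}
 \gamma_tv_t\pm\delta w\in C\qquad\text{whenever }\|w\|\leq1 .
\end{equation}
Apply $\gamma_t^{-1}$ to \eqref{eq:deep}. Since $C$ is pointed, we get
$\|\gamma_t^{-1}\|=O(\|v_t\|)=O(1/t)$. Passing to a subsequence,
$t\gamma_t^{-1}\to A$, and $A$ has rank at most one by Step 1.

Now let $u\in C$ and $b(u,\xi)=0$. Then
\[
 b(\gamma_tu,\gamma_tv_t)=b(u,v_t)=t\,b(u,v).
\]
As $\gamma_tu\in C=C^+$, \eqref{eq:deep} gives $\|\gamma_tu\|=O(t)$.
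Passing to the limit along a subsequence in
$u=(t\gamma_t^{-1})(t^{-1}\gamma_tu)$, we see that $u$ is in the range of
$A$. This holds in particular for $u=\xi$, and \eqref{eq:face} follows.

\emph{Step 4: conclusion.} By \eqref{eq:face}, the map $A$ in
\eqref{eq:rank} vanishes on no ray of $C$ other than that of $\xi^-$.
This proves (a), and (a) implies proper discontinuity on
$\Sigma\setminus\Lambda$. It also shows that, if the ray of $u$ is in
$\Sigma\setminus\Lambda$, then $\|\gamma u\|\to\infty$ as $\gamma$ leaves
the finite subsets of $\Gamma$.

Fix $o\in\inte C$, so that $b(\cdot,o)$ is comparable to the norm on $C$.
Let $F\subseteq\Sigma$ be the set of rays whose vectors $u$ satisfy
\[
 b(u,o)\leq b(\gamma u,o)\qquad\text{for all }\gamma\in\Gamma .
\]
The set $F$ is compact, and it is disjoint from $\Lambda$ by Step 3. It
meets every orbit in $\Sigma\setminus\Lambda$, because there
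$\gamma\mapsto b(\gamma u,o)$ attains its minimum. This proves (b).

Finally, $\Sigma\setminus\Lambda$ is a closed ball with a closed part of
its boundary removed. So it is a contractible $p$-manifold, possibly with
boundary, and a torsion-free $\Gamma$ acts freely on it.
\end{proof}

\begin{corollary}\label{co:three}
Let $p=3$ and let $q\geq1$ be arbitrary.
\begin{enumerate}
\item[\rm(a)] A finitely generated discrete subgroup of $O(3,q+1)$ which
preserves a properly convex open subset of $\HH^{3,q}$ is virtually the
fundamental group of a compact $3$-manifold. In particular it is finitely
presented.
\item[\rm(b)] Every $\HH^{3,q}$-convex cocompact group has a subgroup of
finite index isomorphic to a convex cocompact group of isometries of
$\HH^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Selberg's lemma we may assume that the group is torsion-free. In (a)
it is the fundamental group of a $3$-manifold by Theorem~\ref{th:equiv}.
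By Scott's theorem~\cite{scott}, a finitely generated $3$-manifold group
is the fundamental group of a compact $3$-manifold.

In (b) we may also assume that $\Gamma$ preserves the orientation of
$\Sigma$. Then $(\Sigma\setminus\Lambda)/\Gamma$ is a compact orientable
$3$-manifold. It is irreducible, since its interior is covered by $\R^3$.
Its fundamental group is infinite and, being word hyperbolic, contains no
$\mathbb{Z}^2$. By the hyperbolization theorem of Thurston and
Perelman~\cite{kap,bbbmp}, the fundamental group of any such manifold is
isomorphic to a convex cocompact group of isometries of $\HH^3$.
\end{proof}

Conversely, an infinite convex cocompact group of isometries of $\HH^3$
is $\HH^{3,q}$-convex cocompact under the inclusion
$O(3,1)\subseteq O(3,q+1)$~\cite{dgk2}. So, up to finite index, the
abstract groups which occur for $p=3$ are the same for every $q$.

\end{document}
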